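# THE LARGEST SOBOLEV ORDER AT WHICH A COERCIVE LINEAR COMPLEMENTARITY PROBLEM CAN BE A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\mathbb R^n)$, ordered pointwise, where $\Omega$ is a bounded domain and $s>0$. We ask whether there exist a continuous coercive linear map $M:X\to X^*$ and an objective $p\ne0$ such that, for every $q\in X^*$, the solution of the complementarity problem $x\ge0$, $Mx+q\ge0$, $\langle x,Mx+q\rangle=0$ minimizes $\langle x,p\rangle$ subject to the two inequalities. Such $M$ and $p$ exist if and only if $s\le1$, or $n=1$ and $s<3/2$. If $p$ must be strictly positive, or if the two problems must have the same solutions, they exist if and only if $s\le1$. No symmetry, locality or translation invariance is required of $M$.

AMS Subject Classifications: 90C33, 90C05, 49J40, 31C15.

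Key Words: Linear complementarity problem; linear program; Sobolev space; maximum principle; obstacle problem.

## SIGNIFICANCE AND EXPLANATION

The position of a membrane above an obstacle can be found from a linear program whose objective does not depend on the load. The usual proof fails for plates, but one might hope that another objective, or a specially designed operator, would succeed. We show that in two or more dimensions no coercive operator of order greater than two has such an objective. On an interval there are exceptional operators, of each order strictly between two and three, for which a linear program gives the value of the solution at one point.

## 1. Introduction

Let $X$ be an ordered Hilbert space, let $M:X\to X^*$ be linear, and let $p,q\in X^*$. Call $x$ *feasible* if $x\ge0$ and $Mx+q\ge0$. The linear complementarity problem (LC) asks for a feasible $x$ with $\langle x,Mx+q\rangle=0$. The linear program (LP) asks for a feasible $x$ which minimizes $\langle x,p\rangle$.

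Mangasarian [1976] found classes of matrices for which LP, with an objective independent of $q$, solves LC. Cryer and Dempster [1978] proved that the problems are equivalent in a vector lattice Hilbert space when $p$ is strictly positive and $M$ is coercive and satisfies their Condition Z. Extensions are due to Riddell [1981], Borwein and Dempster [1989], and Schaible and Yao [1995]. The theorem of Cryer and Dempster applies in Sobolev spaces of order $s\le1$.

Particular operators of higher order are known to behave differently. The space $H^s$ remains a vector lattice for $1<s<3/2$ (Bourdaud and Meyer [1991]), but $(-\Delta)^s$ then violates Condition Z (Musina and Nazarov [2017]), and its inverse need not preserve positivity (Abatangelo, Jarohs and Saldaña [2016]). Riesz kernels of order greater than two violate Frostman's maximum principle (see Landkof [1972]). There are also structure theorems for operators satisfying the positive maximum principle (Courrège [1965]) or the domination principle (Deny [1965], Itô [1967]), both of which are forms of Condition Z.

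These results do not decide whether LP can solve LC, because Condition Z is not necessary for this. Mangasarian's theorem already covers inverses of Z-matrices and, more generally, the matrices now called hidden Z (see Pang [1979], Morris and Lawrence [1988]).

Here we allow every coercive operator and every objective, and determine the values of $s$ that can occur (Theorem 7.1). In particular, no replacement for Condition Z can extend the equivalence of Cryer and Dempster to any $s>1$. We know of no earlier result of this kind for arbitrary operators and a single objective.

Section 2 fixes the notation. Section 3 derives a quantitative maximum principle from LP, using a penalized form of balayage and the De Giorgi–Stampacchia iteration. Section 4 combines this with a version of Aleksandrov's method of touching paraboloids, and section 5 deduces the nonexistence theorem. Section 6 treats the one-dimensional exception. Section 7 gives the classification and applies it to plates.

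## 2. Preliminaries

$\Omega$ is a bounded domain in $\mathbb R^n$, and $|E|$ is the Lebesgue measure of $E$. $X$ is a real Hilbert space, continuously embedded in $L^2(\Omega)$, with norm $\|\cdot\|$ and positive cone $P=\{u\in X:u\ge0\text{ a.e.}\}$. We say that $X$ has *order* $s$ if:

(A) For each $\chi\in C_0^\infty(\Omega)$, multiplication by $\chi$ is bounded from $X$ to $H^s(\mathbb R^n)$ and from $H^s(\mathbb R^n)$ to $X$.

(B) $P-P$ is dense in $X$.

The main example is $\widetilde H^s(\Omega)$, the closure of $C_0^\infty(\Omega)$ in $H^s(\mathbb R^n)$.

We regard $L^2(\Omega)$ as a dense subspace of $X^*$. A functional is non-negative if it is non-negative on $P$, and *strictly positive* if it is positive on $P\setminus\{0\}$. The letters $c,C$ denote positive constants which may change from line to line.

$M:X\to X^*$ is continuous, linear and coercive; that is, $a(u,v)=\langle v,Mu\rangle$ satisfies $a(u,u)\ge c\|u\|^2$. The Green operator $G:X^*\to X$ of the adjoint is defined by
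$$\langle Gf,Mu\rangle=\langle u,f\rangle,\qquad u\in X. \tag{2.1}$$

LC is equivalent to a coercive variational inequality on $P$ (Cryer and Dempster [1978, Theorem 4.1]). It therefore has a unique solution $x(q)$, and
$$\|x(q)-x(q')\|\le C\|q-q'\|_{X^*} \tag{2.2}$$
(Lions and Stampacchia [1967]). We call the pair $(M,p)$ **exact** if $x(q)$ solves LP for every $q\in X^*$. LP is allowed to have other solutions as well.

We use exactness through the following consequence.

**Condition F.** If $u\in X$, $Mu\in L^2(\Omega)$ and $\max(u,Mu)\ge0$ a.e., then $\langle u,p\rangle\ge0$.

In sections 3 to 6, $X$ has order $s>1$.

## 3. The linear program and the maximum principle

**Theorem 3.1.** An exact pair satisfies Condition F.

**Proof:** Let $g=Mu\in L^2$ and $E=\{g<0\}$, and suppose that $u\ge0$ on $E$. Fix $\varepsilon>0$ and a compact set $A\subset E$ with $\|g1_{E\setminus A}\|_{L^2}<\varepsilon$. Take $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $A$.

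Let $v_k\in P-P$ tend to $u$, and let $\psi_k$ be mollifications of $\chi u$. The functions $u_k=(1-\chi)v_k+\psi_k$ belong to $P-P$, are smooth near $A$, and tend to $u$ in $X$. By Egorov's theorem we may shrink $A$ slightly so that the convergence is uniform on $A$. Adding a small multiple of $\chi$ to a suitable $u_k$ gives a function $\varphi=\varphi_1-\varphi_2$, with $\varphi_i\in P$, such that $\|\varphi-u\|<\varepsilon$ and $\varphi>0$ in a neighborhood of $A$.

Let $\chi_1$ be a smooth cutoff supported in that neighborhood, with $0\le\chi_1\le1$ and $\chi_1=1$ on $A$. Put
$$x=(1-\chi_1)\varphi_2,\qquad q=-g1_A-Mx,\qquad q'=q+M(u-\varphi)-g1_{E\setminus A}.$$
Then $x=x(q)$. Moreover,
$$x+\varphi=(1-\chi_1)\varphi_1+\chi_1\varphi\ge0,\qquad M(x+\varphi)+q'=g^+\ge0,$$
so $x+\varphi$ is feasible for $q'$. By exactness and (2.2),
$$\langle\varphi,p\rangle\ge\langle x(q')-x(q),p\rangle\ge-C\varepsilon .$$
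Now let $\varepsilon\to0$. ∎

Until the end of section 5 we assume that Condition F holds and that $p\ne0$. Put $h=Gp$, so that $h\ne0$. Applying Condition F to $M^{-1}g$ with $0\le g\in L^2$ shows that $h\ge0$.

Fix a compact set $\Sigma\subset\Omega$ of positive measure on which $0<h_0\le h\le h_1$. If $2s>n$, then $h$ is continuous and we take $\Sigma$ to be a cube. For $\nu\in L^\infty(\Sigma)$, extended by zero, define the *potential*
$$K\nu=h^{-1}G(\nu/h)\quad\text{on }\Sigma .$$
All level sets of potentials are taken in $\Sigma$.

**Theorem 3.2.** Let $0\le\nu\in L^\infty(\Sigma)$, $k\ge0$ and $W=\{K\nu>k\}$. Suppose that $\nu\le\varepsilon$ a.e. on $W$, where $\varepsilon\ge0$.

(i) If $\varepsilon=0$, then $|W|=0$.

(ii) If $n\ge2$ and $|W|\le|\Sigma|/2$, then
$$K\nu\le k+C\varepsilon|W|^\theta\quad\text{a.e. on }\Sigma .$$
Here $C$ and $\theta$ do not depend on $\nu,k,\varepsilon$, and $\theta>2/n$.

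**Proof:** Write $f=K\nu$. Let $l>k$, $W'=\{f>l\}$ and $A=\Sigma\setminus W$. For $\lambda>0$ the equation
$$Mu_\lambda+\lambda1_Au_\lambda^+=1_{W'}$$
has a solution, because its left side is Lipschitz and strongly monotone. Testing with $u_\lambda$ gives
$$c\|u_\lambda\|^2+\lambda\int_A(u_\lambda^+)^2\le\int_{W'}u_\lambda .$$
Along a sequence $\lambda\to\infty$, therefore, $u_\lambda$ converges weakly to some $u$ with
$$u\le0\ \text{ on }A,\qquad c\|u\|^2\le\int_Wu^+. \tag{3.1}$$

The function $g=Mu_\lambda$ vanishes off $\Sigma$ and is negative only where $u_\lambda>0$. By Condition F, $\int gh=\langle u_\lambda,p\rangle\ge0$. On $A$ both $g$ and $f-k$ are non-positive. Hence, by (2.1),
$$\int_\Sigma u_\lambda\nu/h=\int_\Sigma ghf\ge\int_\Sigma gh(f-k)\ge h_0(l-k)|W'| .$$
In the limit,
$$h_0^2(l-k)|W'|\le\varepsilon\int_Wu^+. \tag{3.2}$$
This proves (i).

For (ii) we claim that, for some fixed $\theta>2/n$,
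$$\int_Wu^+\le C|W|^{(1+\theta)/2}\|u\|. \tag{3.3}$$
If $n\ge3$, then $s>1$ gives $\|u\|_{L^r(\Sigma)}\le C\|u\|$ for some $r>2n/(n-2)$. Hölder's inequality yields (3.3) with $\theta=1-2/r$.

If $n=2$, then $\Sigma$ is a square and $\|u\|_{C^{0,\beta}(\Sigma)}\le C\|u\|$ for some $\beta>0$. We may assume that $|W|>0$. Each point of $\Sigma$ lies in a subsquare of area $2|W|$, and by (3.1) this subsquare contains a point where $u\le0$. Thus $u\le C|W|^{\beta/2}\|u\|$ on $\Sigma$, and (3.3) holds with $\theta=1+\beta$.

Put $\phi(j)=|\{f>j\}|$. Applying (3.1)–(3.3) at any level $j\ge k$, we obtain
$$(l-j)\phi(l)\le C\varepsilon\,\phi(j)^{1+\theta},\qquad l>j\ge k .$$
We finish as in Stampacchia [1965]. We may assume that $\varepsilon\phi(k)>0$. With $d=2^{1+1/\theta}C\varepsilon\phi(k)^\theta$, induction gives $\phi(k+d-2^{-i}d)\le2^{-i/\theta}\phi(k)$. Hence $\phi(k+d)=0$. ∎

Taking $k$ large in (ii) shows that, for $n\ge2$, the potential of a bounded non-negative function is bounded above.

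## 4. The set on which a potential is maximal

In this section $n\ge2$. Roughly speaking, Theorem 3.2 says that a peak of width $\rho$ has height $O(\rho^{n\theta})=o(\rho^2)$. On the other hand, tilting by a suitable linear function produces a peak which falls off at least quadratically. Linear functions need not be potentials, so we first construct coordinates from potentials.

**Theorem 4.1.** There exist non-negative $\nu_1,\dots,\nu_{2n}\in L^\infty(\Sigma)$, a set $S\subset\Sigma$ of positive measure, and a constant $\Lambda$, such that the bounded map $R:\Sigma\to\mathbb R^{2n}$ with components $R_j=\exp(K\nu_j/2)$ satisfies
$$|\{z\in\Sigma:|R(z)-R(t)|<\rho\}|\le\Lambda\rho^n,\qquad t\in S,\ \rho>0. \tag{4.1}$$

**Proof:** Let $N=\{u\in X:u=0\text{ a.e. on }\Sigma\}$. Given $v\in X$, the Lax–Milgram lemma provides $v_0\in N$ with $a(u,v-v_0)=0$ for all $u\in N$. Thus $G^{-1}(v-v_0)$ annihilates $N$, and so lies in the closure of $L^\infty(\Sigma)$ in $X^*$. Consequently every $v\in X$ agrees on $\Sigma$ with a limit in $X$ of functions $G(g/h)$, $g\in L^\infty(\Sigma)$.

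Functions in $X\subset H^1_{\rm loc}$ are approximately differentiable a.e. For $v_1,\dots,v_n\in X$, the map $(v_j/h)_j$ has on $\Sigma$ the approximate Jacobian
$$J=\det\big[(h\nabla v_j-v_j\nabla h)/h^2\big],$$
which depends only on the restrictions of the $v_j$ to $\Sigma$. If $v_j(t)=t_j-\tau_j$ on $\Sigma$, then $J=h^{-n}\big(1-(t-\tau)\cdot\nabla h/h\big)$. Choose for $\tau$ a density point of a subset of $\Sigma$ on which $\nabla h$ is bounded. Then $J\ne0$ on a set of positive measure.

Convergence in $X$ implies a.e. convergence of values and gradients along a subsequence. Hence there are $g_1,\dots,g_n\in L^\infty(\Sigma)$ such that $\Phi=(Kg_1,\dots,Kg_n)$ has nonzero approximate Jacobian on a set $\Sigma_1$ of positive measure. After shrinking $\Sigma_1$, $\Phi$ is Lipschitz on it (Federer [1969, 3.1.8]). By the area formula, inverse images of null sets under $\Phi|_{\Sigma_1}$ are null.

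The image under $\Phi$ of Lebesgue measure on $\Sigma$ is a finite measure, so its Hardy–Littlewood maximal function is finite a.e. Therefore, for a.e. $t\in\Sigma_1$,
$$\sup_{\rho>0}\rho^{-n}|\{z\in\Sigma:|\Phi(z)-\Phi(t)|<\rho\}|<\infty .$$

Let the $\nu_j$ be the positive and negative parts of the $g_j$. Then $R$ is bounded, by the remark after Theorem 3.2. Also $\Phi$ is a locally Lipschitz function of $R\in(0,\infty)^{2n}$. So the same supremum is finite with $R$ in place of $\Phi$, and it is bounded on some set $S\subset\Sigma_1$ of positive measure. ∎

**Theorem 4.2.** There is $c_0>0$ with the following property. If $\nu_0\in L^\infty(\Sigma)$ is non-negative, is not zero, and vanishes off $S$, then $K\nu_0$ equals its essential supremum on a set of measure at least $c_0$.

**Proof:** We shall choose $c_0\le|\Sigma|/2$ below, independently of $\nu_0$. Put $f_0=K\nu_0$ and $m_0=\operatorname{ess\,sup}f_0<\infty$. Coercivity gives $\int f_0\nu_0>0$, so $m_0>0$. Suppose that $|\{f_0=m_0\}|<c_0$. Then $|\{f_0>m_0-\eta\}|<c_0$ for some $\eta>0$.

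Let $\varepsilon>0$. The essential range of $(f_0,R)$ is closed, $R$ is bounded, and $f_0$ is bounded above. Hence there is a point $(b,\zeta)$ of this range at which $b+\varepsilon|\zeta|^2$ is greatest. With $0\log0=0$, define
$$\nu=\nu_0+\varepsilon\sum_j\zeta_j^2\nu_j,\qquad f=K\nu=f_0+2\varepsilon\sum_j\zeta_j^2\log R_j,\qquad m=b+2\varepsilon\sum_j\zeta_j^2\log\zeta_j .$$
The inequality $\log y\le y-1$ gives
$$2\zeta_j^2\log R_j-2\zeta_j^2\log\zeta_j\le R_j^2-\zeta_j^2-(R_j-\zeta_j)^2 ,$$
and this also holds if $\zeta_j=0$. By the choice of $(b,\zeta)$,
$$f\le m-\varepsilon|R-\zeta|^2\quad\text{a.e.}$$
Since $(b,\zeta)$ belongs to the essential range, $\operatorname{ess\,sup}f=m$.

We also have $f\le f_0+C\varepsilon$ and $m\ge m_0-C\varepsilon$. We may therefore fix $\varepsilon$ so small that $m\ge\varepsilon$ and that, for $0<\rho\le1$, the set $W_\rho=\{f>m-\varepsilon\rho^2\}$ satisfies, up to null sets,
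$$W_\rho\subset\{|R-\zeta|<\rho\},\qquad |W_\rho|<c_0 .$$

Let $d=\operatorname{dist}(\zeta,R(S))$. If $\rho\le d$, then $W_\rho$ misses $S$, so $\nu\le C\varepsilon$ on $W_\rho$. Theorem 3.2(ii) gives, after cancelling $\varepsilon$,
$$\rho^2\le C_1|W_\rho|^\theta,\qquad 0<\rho\le\min(d,1), \tag{4.2}$$
with $C_1$ independent of $\nu_0$, $\varepsilon$ and $c_0$. If $\rho\ge d$, then (4.1) gives
$$|W_\rho|\le\Lambda(3\rho)^n. \tag{4.3}$$

As $n\theta>2$, there is $\rho_0\in(0,1]$ such that $C_1(\Lambda3^n\rho^n)^\theta<\rho^2$ for $0<\rho\le\rho_0$. Choose $c_0$ so that also $C_1c_0^\theta\le\rho_0^2$. Every value of $d$ is now impossible.

If $d\ge\rho_0$, then (4.2) with $\rho=\rho_0$ contradicts $|W_{\rho_0}|<c_0$. If $0<d<\rho_0$, then (4.2) and (4.3) with $\rho=d$ contradict the choice of $\rho_0$. If $d=0$, then Theorem 3.2(ii) and (4.3) give $\varepsilon\rho^2\le C\|\nu\|_\infty\rho^{n\theta}$ for all $\rho\le1$, which fails as $\rho\to0$. ∎

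## 5. The nonexistence of exact pairs

**Theorem 5.1.** Let $X$ have order $s>1$, and suppose that $n\ge2$ or $s\ge3/2$. Then there is no exact pair $(M,p)$ with $M$ coercive and $p\ne0$.

Put $\gamma=s-n/2$. The hypotheses leave three cases: $\gamma\le0$; $\gamma\ge1$; and $0<\gamma<1$ with $n\ge2$. In each we derive a contradiction from Condition F.

### 5.1 The case $\gamma\le0$

Here $n\ge3$. Let $\tau$ be a density point of $S$, and let $\nu_r$ be the uniform probability density on $S\cap B(\tau,r)$. Put $v_r=G(\nu_r/h)$ and $m_r=\operatorname{ess\,sup}K\nu_r$. Coercivity and Theorem 4.2 give
$$c\|v_r\|^2\le\int\nu_rK\nu_r\le m_r,\qquad c_0h_0m_r\le\int_\Sigma|v_r|\le C\|v_r\| .$$
So $v_r$ is bounded in $X$, and $\nu_r/h$ is bounded in $X^*$. Since $\nu_r/h$ has mass at least $1/h_1$, letting $r\to0$ yields $|\varphi(\tau)|\le C\|\varphi\|$ for $\varphi\in C_0^\infty(\Omega)$. By (A) the Dirac measure $\delta_\tau$ belongs to $H^{-s}(\mathbb R^n)$. This is false when $2s\le n$.

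### 5.2 Potentials of point masses

We now collect some facts valid for every $n$ whenever $\gamma>0$. The formula for $K\mu$ then makes sense for finite signed measures $\mu$ on the cube $\Sigma$. Write $[\mu]$ for the norm of $\mu$ in $H^{-s}(\mathbb R^n)$.

The space $H^s(\mathbb R^n)$ is an algebra, and near $\Sigma$ both $h$ and $1/h$ agree with elements of it (Runst and Sickel [1996]). By (A), the norm of $\mu/h$ in $X^*$ is thus comparable with $[\mu]$, and
$$\int K\mu\,d\mu\ge c[\mu]^2,\qquad\Big|\int K\mu\,d\mu'\Big|\le C[\mu][\mu']. \tag{5.1}$$
The map $t\mapsto\delta_t$ is continuous into $H^{-s}$, and $[\delta_t-\delta_z]\le C|t-z|^\gamma$ if $\gamma<1$. Hence potentials are continuous, and convergence of measures in $H^{-s}$ implies uniform convergence of their potentials.

Let $\mu\ge0$ be a nonzero measure of finite support. Its potential has a positive maximum on that support, by (5.1). Spread each atom over a small neighborhood in $\Sigma$, apply Theorem 3.2(i) at any level above this maximum, and pass to the limit. We obtain Frostman's maximum principle,
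$$\max_\Sigma K\mu=\max_{\operatorname{supp}\mu}K\mu. \tag{5.2}$$

Let $T\subset\Sigma$ be finite and nonempty. By (5.1) the matrix $(K\delta_t(z))_{t,z\in T}$ is coercive, so there is exactly one signed measure $\mu_T$ on $T$ with $K\mu_T=1$ on $T$. We claim that
$$\mu_T\ge0,\qquad K\mu_T\le1\ \text{ on }\Sigma,\qquad\mu_T(T)\le C. \tag{5.3}$$
Indeed, the complementarity problem for this matrix provides $\mu\ge0$ on $T$ with $K\mu\ge1$ on $T$ and $K\mu=1$ on $\operatorname{supp}\mu$. By (5.2), $K\mu\le1$, so $\mu=\mu_T$. Finally, $\mu(T)=\int K\mu\,d\mu\ge c[\mu]^2\ge c\,\mu(T)^2$.

### 5.3 The case $\gamma\ge1$

Take four equally spaced points $t_0,\dots,t_3$ of $\Sigma$, with spacing $r$, on a line parallel to the first axis. Put $e_j=\delta_{t_{j+1}}-\delta_{t_j}$. Up to a constant factor, $[e_j]^2$ and $[e_{j+1}-e_j]^2$ are the integrals
$$I_k=\int|e^{ir\xi_1}-1|^k(1+|\xi|^2)^{-s}\,d\xi$$
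with $k=2$ and $k=4$.

Let $r\to0$. If $\gamma>1$, dominated convergence shows that $I_2/r^2$ has a positive limit and that $I_4/r^2\to0$. If $\gamma=1$, then $I_2/r^2\to\infty$ by Fatou's lemma, while
$$I_4\le\int\min(r^4|\xi|^4,16)\,|\xi|^{-n-2}\,d\xi=Cr^2 .$$
In both cases $I_4=o(I_2)$. By (5.1), all nine numbers $\int Ke_i\,de_j$ equal $(1+o(1))b$, where $b=\int Ke_0\,de_0>0$.

Now consider
$$\mu=\delta_{t_0}+\delta_{t_3}=2\delta_{t_1}-e_0+e_1+e_2=2\delta_{t_2}-e_0-e_1+e_2 .$$
By (5.2), $K\delta_t$ is greatest at $t$. The last two expressions for $\mu$ therefore give
$$K\mu(t_1)-K\mu(t_0)\ge(1+o(1))b,\qquad K\mu(t_2)-K\mu(t_3)\ge(1+o(1))b .$$
For small $r$ this contradicts (5.2).

### 5.4 The case $0<\gamma<1$, $n\ge2$

Let $S^*$ be the set of density points of $S$. A nonzero measure $\mu\ge0$ with finite support in $S^*$ is a limit in $H^{-s}$ of bounded non-negative densities on $S$. By Theorem 4.2 and uniform convergence, $|\{K\mu\ge\max K\mu-\eta\}|\ge c_0$ for every $\eta>0$. Hence
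$$|\{K\mu=\max K\mu\}|\ge c_0. \tag{5.4}$$

Call a finite set $T\subset S^*$ *full* if $\mu_T$ charges every point of $T$. Singletons are full. We first show that a full set has at most $|\Sigma|/c_0$ points.

Let $T$ be full and $t\in T$. Consider the measures $\mu$ on $T$ which have positive mass at every point and satisfy $K\mu(t)>K\mu(t')$ for all other $t'\in T$. They form an open set. This set is not empty, because the values of $K\mu_T$ on $T$ can be perturbed freely. Choose $\mu^t$ in it, and let $Z_t$ be the set where $K\mu^t$ is maximal.

If $z\in Z_t$, then by (5.2) the linear functional $\mu\mapsto K\mu(t)-K\mu(z)$ is non-negative near $\mu^t$ and zero at $\mu^t$. So it vanishes for all measures on $T$. The functionals $\mu\mapsto K\mu(t)$, $t\in T$, are distinct, and therefore the sets $Z_t$ are disjoint. The bound follows from (5.4).

Choose a full set $T$ of greatest cardinality and a point $\tau\in T$, and put $T'=T\setminus\{\tau\}$. For distinct $t,z$ near $\tau$, write $\mu_{tz}=\mu_{T'\cup\{t,z\}}$. These measures have bounded mass. As $t,z\to\tau$, any limit of them is carried by $T$ and has potential $1$ on $T$, so it is $\mu_T$. Thus there are a small ball $B$ about $\tau$ and $\kappa>0$ such that, for $t,z\in B$, the measure $\mu_{tz}$ charges every point of $T'$ and gives $\{t,z\}$ mass at least $\kappa$.

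If $t,z\in B\cap S^*$, the maximality of $T$ implies that exactly one of $t,z$ is charged. We say that this point *beats* the other. We claim that, for some constant $L$,
$$\text{if $t$ beats $z$ and $z'$ beats $t$, then }\ |t-z'|\le L|z-z'|. \tag{5.5}$$

To see this, put $\sigma=\mu_{tz'}-\mu_{tz}$. It is carried by $T'\cup\{t,z'\}$, and $\kappa\le\sigma(\{z'\})\le C$. We have $K\sigma=0$ on $T'\cup\{t\}$, and $K\sigma(z)\le0$ by (5.3). Therefore
$$c[\sigma]^2\le\sigma(\{z'\})K\sigma(z')\le\sigma(\{z'\})\big(K\sigma(z')-K\sigma(z)\big)\le C[\sigma]\,|z-z'|^\gamma .$$
On the other hand, test $\sigma$ with a smooth bump of height $1$ and radius $|t-z'|$ centered at $z'$. If $B$ is small, this bump vanishes on $T'\cup\{t\}$ and has $H^s$ norm at most $C|t-z'|^{-\gamma}$. Hence $[\sigma]\ge c\kappa|t-z'|^\gamma$, which proves (5.5).

Finally we rotate a pair of points through half a turn. Fix a large integer $N$, and take a regular plane $2N$-gon with center $\tau$ and radius $r$. Since $\tau$ is a density point, for small $r$ we can choose points $t_j\in B\cap S^*$ within $r/N$ of its successive vertices, with indices taken modulo $2N$. For large $N$,
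$$|t_i-t_{i+1}|\le6r/N,\qquad|t_j-t_{j+N+1}|\ge r>6Lr/N .$$
Suppose that $t_j$ beats $t_{j+N}$. By (5.5) with $t=t_j$, it also beats $t_{j+N+1}$. By (5.5) with $t=t_{j+N+1}$, it follows that $t_{j+1}$ beats $t_{j+N+1}$.

We may assume that $t_0$ beats $t_N$. After $N$ steps we find that $t_N$ beats $t_0$. This contradiction completes the proof of Theorem 5.1. ∎

## 6. A one-dimensional exception

In this section $\Omega=(-1,1)$, $1<s<3/2$ and $X=\widetilde H^s(\Omega)$. Thus $X$ consists of the functions in $H^s(\mathbb R)$ which vanish off $\Omega$. Put $\alpha=2s-2\in(0,1)$.

For $u\in X$, let $U_\pm(t)=\frac{d}{dt}u(\pm t)$ for $t>0$, and $U_\pm(t)=0$ otherwise. Define $V_\pm$ from $v$ in the same way. Since $\alpha/2<1/2$, multiplication by the indicator of a half-line is bounded on $H^{\alpha/2}(\mathbb R)$ (Runst and Sickel [1996]). So $\|U_+\|_{H^{\alpha/2}}+\|U_-\|_{H^{\alpha/2}}$ is an equivalent norm on $X$.

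Let $D^\alpha$ be the left Riemann–Liouville derivative, whose symbol is $(i\xi)^\alpha$. Define $M$ by
$$a(u,v)=\langle V_+,D^\alpha U_+\rangle+\langle V_-,D^\alpha U_-\rangle. \tag{6.1}$$
This form is real and continuous. It is coercive, because $\operatorname{Re}(i\xi)^\alpha=\cos(\pi\alpha/2)|\xi|^\alpha$ and the $U_\pm$ are supported in $[0,1]$. This source of coercivity is well known; see Ervin and Roop [2006].

**Theorem 6.1.** With $M$ given by (6.1), the pair $(M,\delta_0)$ is exact.

**Proof:** For $U\in C_0^\infty(0,\infty)$ and $\beta>0$, the composition law for fractional integrals gives
$$\int_0^\beta(\beta-t)^\alpha D^\alpha U(t)\,dt=\Gamma(1+\alpha)\int_0^\beta U(t)\,dt .$$
By density this holds, with the left side read as a duality, for all $U\in H^{\alpha/2}(\mathbb R)$ supported in $[0,\infty)$.

Given $\beta_+,\beta_-\in(0,1]$, define $y(\pm t)=\max(1-t/\beta_\pm,0)^{1+\alpha}$ for $t\ge0$. The derivative of $y$ has bounded variation, so $y\in P$. The preceding identity shows that
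$$a(u,y)=\Gamma(2+\alpha)\sum_\pm\beta_\pm^{-1-\alpha}\big(u(0)-u(\pm\beta_\pm)\big),\qquad u\in X. \tag{6.2}$$

Let $x=x(q)$, let $x+u$ be feasible, and suppose that $u(0)<0$. Let $J$ be the component of $\{u<0\}$ containing $0$. Then $x>0$ in $J$, and $u$ vanishes at the ends of $J$. Choose $[-\beta_-,\beta_+]\subset J$ with endpoints so close to those of $J$ that (6.2) is negative.

Since $0\le y\le Cx$, complementarity gives $\langle y,Mx+q\rangle=0$. Hence
$$a(u,y)=\langle y,M(x+u)+q\rangle\ge0,$$
a contradiction. ∎

The objective $\delta_0$ is not strictly positive. The next theorem shows that this cannot be remedied.

**Theorem 6.2.** Let $(M,p)$ be any exact pair on this space, with $M$ coercive and $p\ne0$. Then:

(i) $p$ vanishes on some open subinterval of $\Omega$.

(ii) For some $q$, LP has a solution which does not solve LC.

**Proof:** We use section 5.2, which depends only on Condition F. Here $1/2<\gamma<1$. Let $I$ be the interior of $\Sigma$.

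We first show that, if $T\subset I$ is finite, $K\mu_T$ has derivative zero at each $t\in T$. Form $T'$ by replacing $t$ with a nearby point $t'$, and put $\sigma=\mu_{T'}-\mu_T$. Then $K\sigma=0$ on $T\cap T'$, and $K\sigma(t)\le0\le K\sigma(t')$. With $D=K\sigma(t')-K\sigma(t)$, (5.1) and (5.3) give
$$[\sigma]^2\le CD,\qquad D\le C[\sigma]\,|t-t'|^\gamma .$$
Thus $0\le1-K\mu_T(t')\le D\le C|t-t'|^{2\gamma}$. The assertion follows, since $2\gamma>1$.

For $t,b\in I$, write $t\preceq b$ if $K\delta_t(b)=K\delta_t(t)$. By (5.1), applied to $\delta_t-\delta_b$, distinct points cannot satisfy both $t\preceq b$ and $b\preceq t$.

If $t\not\preceq b$, then $\mu_{\{t,b\}}$ charges $b$. Using $T=\{t\}$ and $T=\{t,b\}$ above, we find that $K\delta_b$ has derivative zero at $t$. So $K\delta_b$ is locally constant on the open set $O_b=\{t\in I:t\not\preceq b\}$.

The set $\{t\ne b:b\preceq t\}$ lies in $O_b$, and is therefore both open and closed in $I\setminus\{b\}$. Thus a point which precedes another precedes all points on that side of itself. If $t<b<t'$ with $t\preceq b$ and $t'\preceq b$, we would have both $t\preceq t'$ and $t'\preceq t$. Hence one of the two components $J$ of $I\setminus\{b\}$ lies in $O_b$, and $K\delta_b=K\delta_b(b)$ on $J$.

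Fix $b\in I$, and put $X_b=\{v\in X:v(b)=0\}$. Let $y\in X_b$ solve
$$a(v,y)=\langle v,p\rangle,\qquad v\in X_b. \tag{6.3}$$
Then $y$ is $h$ minus a multiple of $G\delta_b$, so $y=h\,\big(1-K\delta_b/K\delta_b(b)\big)$ on $\Sigma$. We have shown that $y$ vanishes on a component of $I\setminus\{b\}$.

(i) For $\lambda>0$, the form $a(u,v)+\lambda\int uv$ also satisfies Condition F with the same $p$, since $\max(u,Mu+\lambda u)\ge0$ implies $\max(u,Mu)\ge0$. Its function $h$ depends continuously on $\lambda$, so the same $\Sigma$ serves for small $\lambda$.

Let $y_\lambda$ be the corresponding solution of (6.3). For uncountably many $\lambda$ it vanishes on one fixed component $J$. As $\lambda\mapsto y_\lambda$ is real analytic, it does so for all $\lambda>0$. The estimate $c\|y_\lambda\|^2+\lambda\int y_\lambda^2\le\langle y_\lambda,p\rangle$ shows that $y_\lambda\to0$ weakly in $X$ as $\lambda\to\infty$. For $v\in C_0^\infty(J)$ we conclude that $\langle v,p\rangle=a(v,y_\lambda)\to0$.

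(ii) Choose $z\in I\setminus\{b\}$ with $y(z)=0$. Let $u\in X_b$ satisfy $a(u,v)=v(z)$ for all $v\in X_b$. Then $u\ne0$, $Mu=\delta_z+\kappa\delta_b$ for some real $\kappa$, and
$$\langle u,p\rangle=a(u,y)=y(z)=0 .$$
Since $s<3/2$, the function $x=|u|$ belongs to $X$ (Bourdaud and Meyer [1991]). With $q=|\kappa|\delta_b-Mx$ we have $x=x(q)$. The point $x+u$ is feasible and has the same objective value, so it is a second solution of LP. ∎

## 7. The classification, and obstacle problems for plates

**Theorem 7.1.** Let $\Omega\subset\mathbb R^n$ be a bounded domain, $s>0$ and $X=\widetilde H^s(\Omega)$. Consider all pairs $(M,p)$ with $M:X\to X^*$ continuous, linear and coercive, and $p\in X^*$.

(i) There is a pair for which LP and LC have the same solutions for every $q$ if and only if $s\le1$.

(ii) There is an exact pair with $p$ strictly positive if and only if $s\le1$.

(iii) There is an exact pair with $p\ne0$ if and only if $s\le1$, or $n=1$ and $s<3/2$.

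**Proof:** Let $s\le1$. Then $X$ is a vector lattice. Take for $a$ the $L^2$ inner product plus the Dirichlet form if $s=1$, or plus the Gagliardo form if $s<1$. This form is coercive and satisfies Condition Z: $a(u,v)\le0$ whenever $\inf(u,v)=0$. Under these hypotheses LP and LC have the same unique solution for every $q$ and every strictly positive $p$, such as $p=1$ (Cryer and Dempster [1978, Theorem 5.3]).

Let $s>1$. Theorems 5.1 and 6.1, with an affine change of variable when $n=1$, give (iii). Theorems 5.1 and 6.2 give (ii), and they give (i) for $p\ne0$.

It remains to exclude $p=0$ in (i). In that case $x(q)$ would be the only feasible point for every $q$. Since $x(q)+x(-q)$ is feasible for the datum $0$, it would vanish, and so would $x(q)$. But $x(-M\varphi)=\varphi$ for every $\varphi\in P$. ∎

The failure in Theorem 5.1 is not caused by irregular data. Suppose that $z$ is feasible for $q$ and that $\langle z,p\rangle<\langle x(q),p\rangle$. Then $z+x(Mz+q')$ is feasible for $q'$, and by (2.2) it tends to $z$ as $q'\to q$. The data for which $x(q)$ is not optimal thus form an open subset of $X^*$, and this subset contains functions in $C_0^\infty(\Omega)$.

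As an application, let $\Omega$ be a smooth plane domain and $a(u,v)=\int\Delta u\,\Delta v$. Then LC describes a thin plate lying above a flat rigid support under the downward load $q$. For a clamped plate $X=H_0^2(\Omega)$, and for a hinged plate with Navier conditions $X=H^2(\Omega)\cap H_0^1(\Omega)$. Both spaces have order $2$; in the second, (B) follows from the positivity of $(-\Delta)^{-1}$.

By Theorem 5.1, for every nonzero $p\in X^*$ there is a smooth load under which the deflection does not minimize $\langle x,p\rangle$ over the feasible set. This holds even for the hinged plate, whose solution operator without the obstacle preserves positivity. It continues to hold for variable or anisotropic stiffness and for elastic foundations, local or not, as long as the form is continuous and coercive on $X$.

## REFERENCES

Abatangelo, N., Jarohs, S., and Saldaña, A.: On the maximum principle for higher-order fractional Laplacians. arXiv:1607.00929 (2016).

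Borwein, J. M. and Dempster, M. A. H.: The linear order complementarity problem. Math. Oper. Res. 14, 534–558 (1989).

Bourdaud, G. and Meyer, Y.: Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 351–360 (1991).

Courrège, P.: Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. Séminaire Brelot–Choquet–Deny 10, exposé 2 (1965).

Cryer, C. W. and Dempster, M. A. H.: Equivalence of linear complementarity problems and linear programs in vector lattice Hilbert spaces. MRC Technical Summary Report 1889 (1978); SIAM J. Control Optim. 18, 76–90 (1980).

Deny, J.: Principe complet du maximum et contractions. Ann. Inst. Fourier 15, 259–271 (1965).

Ervin, V. J. and Roop, J. P.: Variational formulation for the stationary fractional advection dispersion equation. Numer. Methods Partial Differential Equations 22, 558–576 (2006).

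Federer, H.: Geometric Measure Theory. Springer (1969).

Itô, M.: Note sur contractions et principes du maximum. Osaka J. Math. 4, 217–226 (1967).

Landkof, N. S.: Foundations of Modern Potential Theory. Springer (1972).

Lions, J. L. and Stampacchia, G.: Variational inequalities. Comm. Pure Appl. Math. 20, 493–519 (1967).

Mangasarian, O. L.: Linear complementarity problems solvable by a single linear program. Math. Programming 10, 263–270 (1976).

Morris, W. D. and Lawrence, J.: Geometric properties of hidden Minkowski matrices. SIAM J. Matrix Anal. Appl. 10, 229–232 (1988).

Musina, R. and Nazarov, A. I.: A note on truncations in fractional Sobolev spaces. arXiv:1701.04425 (2017).

Pang, J. S.: Hidden Z-matrices with positive principal minors. Linear Algebra Appl. 23, 201–215 (1979).

Riddell, R. C.: Equivalence of nonlinear complementarity problems and least element problems in Banach lattices. Math. Oper. Res. 6, 462–474 (1981).

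Runst, T. and Sickel, W.: Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. de Gruyter (1996).

Schaible, S. and Yao, J. C.: On the equivalence of nonlinear complementarity problems and least-element problems. Math. Programming 70, 191–200 (1995).

Stampacchia, G.: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier 15, 189–257 (1965).
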